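\documentclass[onecolumn,12pt,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poll}{\mathrm{poll}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\all}{\mathrm{all}}
\begin{document}

\title{When Does Reservation Beat Polling? The Feedback Cost of Freshness in Multi-Access Networks with Stochastic Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how much an access point must broadcast to keep randomly generated status updates fresh. Each of $N$ users generates an update with probability $\rho$ per slot, and all users share a collision channel. The access point broadcasts $R$ nats per slot. The time taken by uplink reservation packets is not charged. We prove a lower bound on the average Age of Information (AAoI) of every protocol in this model, and show that it is tight in two regimes. When $\rho\to0$ and $N\rho\to\infty$, the minimum AAoI is $N/2+(D(R)+o(1))/\rho$, and we find $D(R)$ explicitly for every $R$. To this order, coded polling is optimal exactly when $R\le1/e$. Above that rate, slots must be granted without naming their users, and $D$ falls linearly to zero at $R=1$. When $N\to\infty$ and $N\rho\to\lambda\in[1,\infty)$, one nat per slot is necessary and sufficient to match the leading-order AAoI of ideal centralized scheduling, even if collisions are allowed. For $0<\lambda<1$, the corresponding threshold for collision-free protocols is $\lambda+(1-\lambda)\ln(1-\lambda)$. At any such fixed load, polling cannot match centralized scheduling with a bounded rate. The protocols that approach these limits are deterministic and collision-free, and need a number of reservation mini-slots per slot that does not grow with $N$.
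\end{abstract}

\section{Introduction}
The Age of Information (AoI) measures how old the newest update held by a monitor is \cite{kaul}. When many devices report to one access point (AP), a small AoI requires the channel to go to devices that have just generated an update. With stochastic arrivals these devices are not known in advance, so freshness has to be paid for with control messages.

Most work on this problem fixes the control messages and optimizes the access rule. Centralized schedulers name the user of each slot \cite{kadota,sun}, which takes $\log_2N$ bits if done directly. Round robin needs no messages. It is optimal to leading order when the total arrival rate grows \cite{jiang}, but every update it delivers has waited about one mean inter-arrival time. Random access has been studied with collision feedback \cite{chen}, one-bit acknowledgments \cite{topbas}, delayed feedback \cite{ince} and no feedback \cite{zhu}.

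Reservation-based access lies between these designs. Wang and Chen \cite{wang} analyzed the average AoI (AAoI) of Frame Slotted ALOHA with Reservation and Data slots (FSA-RD). In FSA-RD, users announce themselves in mini-slots, and the AP answers with one bit per mini-slot. This answer assigns the data slots without naming any user. Their study is motivated by the overhead of polling and asks for feedback with low overhead, but its analysis treats the feedback as free. It also leaves variable frames and other reservation rules open. The underlying question is therefore unanswered: for a given amount of feedback, how small can the AAoI be, and when is reservation needed to get there?

Control overhead has been studied for other objectives. Gallager bounded the protocol information needed to meet a delay constraint \cite{gallager}. Pippenger bounded random access throughput by the entropy of the feedback \cite{pippenger}, and Molle bounded it with a genie \cite{molle}. Johnston, Modiano and Polyanskiy treated channel selection with limited state information as a causal rate-distortion problem \cite{johnston}. The closest result is due to Kang and Yu \cite{kang}; see also \cite{song}. Using perfect hashing \cite{fredman}, they showed that about one nat per user is necessary and sufficient to place a \emph{given} set of $k$ active users, out of a much larger population, in $k$ slots without collision. They also treated the case of spare slots. Their one-shot converse does not apply to AoI. Here the AP chooses whom to serve and when. It can serve stale users at no feedback cost, code across time, and tolerate collisions.

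In this paper we limit the rate of the feedback and optimize over everything else. As in \cite{kang}, the uplink reservation phase is not charged. To our knowledge, no earlier work determines the minimum AAoI of a collision channel with stochastic arrivals under such a constraint.

\subsection{Contributions}
First, we prove a lower bound on the AAoI that holds for every network size, every arrival rate and every protocol (Theorem~\ref{th:bound}). Its main step is an exponential moment inequality for users that receive no feedback. The inequality shows that only two uses of a slot matter for the bound: giving it to one named user, or opening it to many users who each transmit with a tiny probability. These correspond to polling and reservation.

Second, we determine the whole tradeoff under heavy load, where $\rho\to0$ and $N\rho\to\infty$ (Theorem~\ref{th:heavy}). The minimum AAoI is $N/2+(D(R)+o(1))/\rho$ for an explicit function $D$. To this order, reservation beats polling if and only if the feedback exceeds $1/e$ nat per slot, and collisions never help. The result extends to finitely many classes of users with different arrival rates. There, the slower sources should reserve and the faster ones should be polled (Corollary~\ref{co:asym}).

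Third, at a fixed load $N\rho\to\lambda$, feedback affects the leading term of the AAoI. We find the least rate at which a collision-free protocol matches centralized scheduling (Theorem~\ref{th:fixed}). For $\lambda\ge1$ this threshold also holds when collisions are allowed. For $\lambda>1$ we obtain the exact collision-free tradeoff on an interval below the threshold. The rest of the fixed-load curve remains open.

\section{System Model}
\subsection{System Description}
There are $N$ users and one AP. At the start of each slot $t=1,2,\dots$, user $n$ generates an update with probability $\rho_n\in(0,1)$, independently over users and slots. Except in Section~\ref{sec:bound} and Corollary~\ref{co:asym}, we take $\rho_n=\rho$. Each user also has an update from slot $0$, which the AP already holds. A transmission takes one slot and succeeds if and only if no other user transmits in that slot.

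A \emph{protocol} may use a random variable $U$ that is independent of the arrivals and known to everyone. Before the transmissions of slot $t$, the AP broadcasts a possibly empty message $F_t$. This message is any function of $U$ and of the arrivals of all users up to slot $t$. Each user then decides whether to transmit, from $U$, from $F_1,\dots,F_t$, and from its own arrivals up to slot $t$. Anything a user learns about the others, including acknowledgments, counts as part of the messages. A transmitting user sends its freshest update. This loses no generality, since it changes no decision and cannot increase the AoI.

The \emph{feedback rate} of the protocol, in nats per slot, is
\begin{equation}
\limsup_{T\to\infty}\frac1T H(F_1,\dots,F_T\mid U).
\end{equation}
Prefix-free messages that use $b$ bits per slot on average have rate at most $b\ln2$.

We compare three nested classes of protocols.
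\begin{itemize}
\item In a \emph{polling} protocol (class $\poll$), $U$ and $F_1,\dots,F_t$ determine one user, and only that user may transmit in slot $t$.
\item In a \emph{reservation} protocol (class $\res$), data packets almost surely never collide. FSA-RD is of this kind, with any frame lengths and any reservation rule.
\item The class $\all$ contains every protocol.
\end{itemize}

Giving the AP all arrival times makes the lower bounds stronger. Our constructions need much less. We say that a protocol \emph{uses $K$ mini-slots} if in each slot at most $K$ users, chosen by a fixed schedule, report on their own arrivals, and the AP's messages depend only on reports from earlier slots.

\subsection{The Evolution of AoI}
Let $g_n(t)\ge0$ be the local age of user $n$, that is, $t$ minus the generation slot of its freshest update. The AoI starts from $\delta_n(1)=1$. If user $n$ succeeds in slot $t$, then $\delta_n(t+1)=g_n(t)+1$. Otherwise $\delta_n(t+1)=\delta_n(t)+1$. The AAoI is
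\begin{equation}
\bar\Delta=\limsup_{T\to\infty}\frac1{NT}\sum_{n=1}^N\sum_{t=1}^T\E[\delta_n(t+1)].
\end{equation}
For a class $\mathcal C$, let $\Delta_{\mathcal C}(R)$ be the infimum of $\bar\Delta$ over the protocols in $\mathcal C$ with rate at most $R$. Then $\Delta_\all\le\Delta_\res\le\Delta_\poll$. Ideal centralized scheduling corresponds to $R=\infty$.

A \emph{delivery} is a successful transmission of an update that the AP does not yet hold. A delivery by user $n$ in slot $t$ has service time $S=g_n(t)+1$. For nonnegative functions $f_1,\dots,f_N$ we write
\begin{equation}
\langle f_n(S)\rangle=\liminf_{T\to\infty}\frac1T\,\E\Big[\sum_{\text{deliveries in slots }1,\dots,T}f_n(S)\Big],
\end{equation}
where $n$ and $S$ are the user and the service time of each delivery. We also put $\eta_n=-\ln(1-\rho_n)$ and
\begin{equation}
\Phi(u)=u+(1-u)\ln(1-u)\quad(0\le u<1),\qquad\Phi(1)=1.
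\end{equation}

\section{A Lower Bound on the AAoI of Every Protocol}\label{sec:bound}
A small AAoI requires frequent deliveries with short service times, and such deliveries require feedback. We make these two statements precise in turn.

\subsection{From the AAoI to Service Times}
For numbers $\tau_n\ge0$, define the convex nonincreasing functions
\begin{equation}\label{eq:psi}
\psi_n(x)=\frac{\tau_n}{\rho_n}+\frac12\big((\tau_n+1-x)^+\big)^2,\qquad x\ge0.
\end{equation}

\begin{lemma}\label{le:age}
Every protocol satisfies $\bar\Delta\ge\frac1N\sum_n(1/\rho_n+\tau_n)-\frac1N\langle\psi_n(S)\rangle$.
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:age}.
\end{proof}

\subsection{From Service Times to the Feedback Rate}
Call $\ell:[0,\infty)\to[0,\infty)$ a \emph{reward} if it is continuous, convex and nonincreasing. For a reward $\ell$, let
\[
I(\ell)=\ln\int_0^\infty e^{\ell(s)-s}\,ds.
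\]
We first bound what users can collect with no feedback at all.

\begin{lemma}\label{le:moment}
Fix rewards $\ell_1,\dots,\ell_N$ and, for $t\le T$, sets $P_t\subseteq\{1,\dots,N\}$ and numbers $c_t\in\{0,1\}$. Suppose that each user decides whether to transmit in slot $t$ from its own arrivals up to slot $t$. Suppose also that user $n$ transmits only if $n\in P_t$ and it has generated an update after its last transmission (after slot $0$, if there was none). Let
\[
W_t=\begin{cases}c_t,&\text{if nobody transmits in slot }t,\\
\exp\ell_n\big(\eta_n(g_n(t)+1)\big),&\text{if user $n$ transmits alone},\\
0,&\text{otherwise}.\end{cases}
\]
Then $\E\prod_{t\le T}W_t\le\prod_{t\le T}Z_t$, where
\[
\ln Z_t=\begin{cases}0,&|P_t|=0,\\
\max_nI(\ell_n),&|P_t|=1,\\
\max_n\max\{I(\ell_n),\ \ell_n(0)-1+c_te^{-\ell_n(0)}\},&|P_t|\ge2.\end{cases}
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:moment}.
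\end{proof}

For arbitrary rules, the bound does not hold slot by slot. A user that transmits only when it is stale, for example, is more likely to be fresh after a silence. The proof uses the convexity of the rewards to show that such rules never increase the whole product.

To bring in the feedback, define
\begin{align*}
\Lambda_\poll(\ell)&=I(\ell),\\
\Lambda_\res(\ell)&=\max\{I(\ell),\ \ell(0)-1+e^{-\ell(0)}\},\\
\Lambda_\all(\ell)&=\ln\big(1+e^{\max\{I(\ell),\,\ell(0)-1\}}\big).
\end{align*}

\begin{lemma}\label{le:info}
For all rewards $\ell_1,\dots,\ell_N$, every protocol in class $\mathcal C$ with rate at most $R$ satisfies
\[
\langle\ell_n(\eta_nS)\rangle\le R+\max_n\Lambda_{\mathcal C}(\ell_n).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:info}.
\end{proof}

\begin{theorem}\label{th:bound}
Let $\theta>0$ and $\tau_1,\dots,\tau_N\ge0$, and put $\ell_n(s)=\theta\psi_n(s/\eta_n)$. For each $\mathcal C\in\{\poll,\res,\all\}$ and each $R\ge0$,
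\begin{equation}\label{eq:bound}
\Delta_{\mathcal C}(R)\ge\frac1N\sum_{n=1}^N\Big(\frac1{\rho_n}+\tau_n\Big)-\frac{R+\max_n\Lambda_{\mathcal C}(\ell_n)}{\theta N}.
\end{equation}
\end{theorem}
\begin{proof}
Each $\ell_n$ is a reward, and $\ell_n(\eta_nS)=\theta\psi_n(S)$. Substitute Lemma~\ref{le:info} into Lemma~\ref{le:age}.
\end{proof}

\section{The Exact Tradeoff under Heavy Load}
For $R\ge0$, let $D_0(R)$ be the unique $x\in(0,1]$ with $x-1-\ln x=R$. Define
\begin{equation}\label{eq:D}
D(R)=\begin{cases}D_0(R),&0\le R\le1/e,\\[2pt]
\dfrac{1-R}{e-1},&1/e\le R\le1,\\[4pt]
0,&R\ge1.\end{cases}
\end{equation}
The function $D_0$ is positive and strictly convex. The middle piece of $D$ is its tangent at the point $(1/e,1/e)$. Hence $D(R)<D_0(R)$ exactly when $R>1/e$.

\begin{theorem}\label{th:heavy}
Fix $R\ge0$. Let $\rho\to0$ and $N\rho\to\infty$, at any relative speed. Then
\begin{align}
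\Delta_{\mathcal C}(R)&=\frac N2+\frac{D(R)+o(1)}\rho\qquad\text{for }\mathcal C\in\{\res,\all\},\\
\Delta_\poll(R)&=\frac N2+\frac{D_0(R)+o(1)}\rho.
\end{align}
For each $\varepsilon>0$, the coefficients $D(R)+\varepsilon$ and $D_0(R)+\varepsilon$ are achieved by deterministic reservation and polling protocols, respectively. These protocols have fixed-length messages and use a number of mini-slots that depends only on $R$ and $\varepsilon$.
\end{theorem}

\subsection{Proof of the Lower Bounds}
Fix $\beta>0$. Apply Theorem~\ref{th:bound} with $\tau=N-1$ and $\theta=\beta\rho/N$. Since $\ell(0)/(\theta N)=\psi(0)/N\le1/\rho+N/2$, we get
\begin{equation}\label{eq:heavy1}
\Delta_{\mathcal C}(R)\ge\frac N2-1+\frac{\ell(0)-\Lambda_{\mathcal C}(\ell)-R}{\beta\rho}.
\end{equation}
We have $\eta/\rho\to1$ and $N\eta\to\infty$. So for every $s\ge0$,
\[
0\ge\ell(s)-\ell(0)=\frac{\beta\rho}{2N}\Big[\big((N-s/\eta)^+\big)^2-N^2\Big]\longrightarrow-\beta s.
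\]
Dominated convergence gives $\ell(0)-I(\ell)\to\ln(1+\beta)$. Also $\ell(0)\to\infty$, and therefore
\[
\ell(0)-\Lambda_\all(\ell)\longrightarrow m(\beta):=\min\{1,\ln(1+\beta)\}.
\]
Thus \eqref{eq:heavy1} yields
\begin{align*}
\liminf\rho\big(\Delta_\all(R)-N/2\big)&\ge\big(m(\beta)-R\big)/\beta,\\
\liminf\rho\big(\Delta_\poll(R)-N/2\big)&\ge\big(\ln(1+\beta)-R\big)/\beta.
\end{align*}
For $R>0$, the choice $\beta=1/D_0(R)-1$ makes the second bound equal to $D_0(R)$. If $R\le1/e$, this $\beta$ is at most $e-1$, so the first bound also equals $D_0(R)$. For $1/e\le R\le1$, take $\beta=e-1$ in the first bound. For $R>1$, let $\beta\to\infty$ in it. For $R=0$, let $\beta\to0$ in both bounds.

\subsection{Protocols that Attain the Bounds}\label{sec:ach}
We use the classical existence bound for perfect hash families \cite{fredman}, which was applied to scheduling in \cite{kang}.

\begin{lemma}\label{le:hash}
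Let $1\le k\le\min\{b,P\}$. There is a family of at most $(1+k\ln P)e^{b\Phi(k/b)}$ maps $\{1,\dots,P\}\to\{1,\dots,b\}$ such that every set of at most $k$ elements is mapped injectively by some member.
\end{lemma}
\begin{proof}
A uniform random map is injective on a given $k$-set with probability $p=\prod_{j<k}(1-j/b)$. We have $-\ln p\le-b\int_0^{k/b}\ln(1-x)\,dx=b\Phi(k/b)$. Take $\lfloor k\ln P/p\rfloor+1$ independent maps. The expected number of $k$-sets on which none is injective is less than one. Every smaller set lies in a $k$-set.
\end{proof}

\emph{The frame structure.} Fix integers $M,K$ and a constant $C$, and put $J=\lceil C/(M\rho)\rceil$. A \emph{pool} consists of $KM$ users. A \emph{cohort} consists of $J$ pools, and so has $B=JKM=O(1/\rho)$ users. Form $\lfloor N/B\rfloor$ cohorts.

Time is divided into cycles of $N$ slots. In every cycle each cohort owns the same $B$ consecutive slots, and each leftover user owns one fixed slot. The slots of a cohort form $JK$ frames of $M$ slots, which go to its pools in rotation. In each frame, the AP selects $M$ users of the pool that have not yet been served in this cycle, and they transmit one per slot. The first cycle uses a fixed order and does not affect long-run averages.

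Consider a frame that starts in slot $t_0$. During the preceding $M$ slots, each user of its pool reports
\[
\tilde g_n=\min\{g_n(t_0-M),\,JM\}.
\]
This uses $K$ mini-slots. A report depends only on the arrivals in a window of $JM$ slots, and the frames of a pool are $JM$ slots apart. Hence the reports of a pool within one cycle are i.i.d.\ over users and frames. In particular, the current reports are independent of the set of unserved users.

Each user transmits once per cycle, in slots $t_1<t_2<\cdots$. The gaps $X_j=t_{j+1}-t_j$ satisfy $|X_j-N|\le B$, and the partial sums of $X_j-N$ are bounded. The AoI accumulated over gap $j$ is $X_jg_n(t_j)+X_j(X_j+1)/2$. Expanding $X_j^2$ around $N$ gives
\[
\bar\Delta\le\frac{N+1}2+\frac{B^2}{2N}+\Big(1+\frac BN\Big)\bar g,
\]
where $\bar g$ is the upper long-run mean local age at transmission.

A selected user transmits with local age at most $\tilde g_n+(g_n(t_0-M)-JM)^+ +2M$. The middle term, summed over the whole pool, has mean at most $KMe^{-C}/\rho$. Leftover users form a fraction at most $B/N\to0$ and have mean local age at most $1/\rho$. Finally, $\rho B^2/N\to0$. Therefore
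\begin{equation}\label{eq:ach}
\rho\big(\bar\Delta-N/2\big)\le\big(1+o(1)\big)\,\zeta+Ke^{-C}+o(1),
\end{equation}
where $\zeta$ is the mean of $\rho\tilde g_n$ over the selected users. We always choose $C$ last, so that $Ke^{-C}$ is as small as we wish. It remains to give two selection rules.

\emph{Coded polling at rate $r$.} Split each pool into $K$ fixed blocks of $M$ users, and let $Q=\lfloor e^{Mr}\rfloor$. The candidates of a frame are the first $Q$ unserved blocks, or all unserved blocks if fewer remain. The AP names the candidate with the smallest sum of reports, and its users transmit in a fixed order. This is a polling protocol with rate at most $r$.

Each $\rho\tilde g_n$ is stochastically dominated by a unit exponential variable. At most $Q$ of the $K$ frames have fewer than $Q$ candidates. Hence
\[
\zeta\le\E\big[\min_{q\le Q}\Gamma_q\big]+Q/K,
\]
where the $\Gamma_q$ are independent averages of $M$ unit exponentials. For $r=0$ the expectation is $1=D_0(0)$. For $r>0$, fix $x\in(D_0(r),1)$. Cram\'er's theorem \cite{dembo} gives $\Pr(\Gamma_1\le x)=e^{-M(x-1-\ln x)+o(M)}$, so $Q\Pr(\Gamma_1\le x)\to\infty$ as $M\to\infty$. Thus $\Pr(\min_q\Gamma_q>x)\to0$. Since $\E[\Gamma_1^2]\le2$, the Cauchy--Schwarz inequality gives $\limsup_M\E[\min_q\Gamma_q]\le x$. Choosing $M$, then $K$, then $C$ makes the right side of \eqref{eq:ach} at most $D_0(r)+\varepsilon$.

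\emph{Hashed reservation.} Take $C>\varepsilon$, and call a user \emph{fresh} if $\tilde g_n\le\varepsilon/\rho$. This has probability at least $p=1-e^{-\varepsilon}$. The $j$th user of the pool has key $j$ if it is fresh, and key $KM+j$ otherwise. The AP broadcasts the $M$th smallest key among the unserved users. Exactly $M$ unserved users have a key at or below this value, and each of them knows it. The AP also broadcasts the index of a map from Lemma~\ref{le:hash}, with $P=KM$ and $k=b=M$, that sends these users to distinct slots. There are no collisions, and the rate is at most
\[
1+\frac1M\ln\big(2KM(1+M\ln(KM))\big).
\]

Suppose that $jM$ users are unserved and $jp\ge2$. By the Chernoff bound, fewer than $M$ of them are fresh with probability at most $e^{-M/4}$. At most $2/p$ of the $K$ frames have $jp<2$. The selection uses the current reports only through the freshness indicators. By memorylessness, the report of a user that is not fresh has conditional mean at most $(\varepsilon+1)/\rho$. So
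\[
\zeta\le\varepsilon+\frac2{pK}+e^{-M/4}.
\]
Choosing $K$, then $M$, then $C$ gives rate at most $1+\varepsilon$ and makes the right side of \eqref{eq:ach} at most $2\varepsilon$.

\emph{Combining the rules.} Coded polling proves the upper bound on $\Delta_\poll$, and also the bound on $\Delta_\res$ for $R\le1/e$. For $1/e<R\le1$, put $\alpha=(R-1/e)/(1+\varepsilon-1/e)$. Let a fraction $\alpha$ of the cohorts, rounded down, use hashed reservation, and let the others use coded polling at rate $1/e$. The total rate is at most $R$. The number of cohorts tends to infinity, so the coefficient of $1/\rho$ is at most $(1-\alpha)/e+2\varepsilon+o(1)$. As $\varepsilon\to0$, this tends to $(1-R)/(e-1)$. For $R>1$, use the protocol for $R=1$. This completes the proof of Theorem~\ref{th:heavy}. \hfill$\square$

\subsection{Unequal Arrival Rates}
\begin{corollary}\label{co:asym}
Suppose there are finitely many classes of users. Class $k$ contains a limiting fraction $p_k>0$ of the users and has arrival probability $\rho/\nu_k$, where $\nu_k>0$ is fixed. Fix $R\ge0$, and let $\rho\to0$ and $N\rho\to\infty$. Then, for $\mathcal C\in\{\res,\all\}$,
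\[
\rho\big(\Delta_{\mathcal C}(R)-N/2\big)\longrightarrow\min\Big\{\sum_kp_k\nu_kD(R_k):\ R_k\ge0,\ \sum_kp_kR_k\le R\Big\}.
\]
For $0<R<1$ there is a $\beta>0$ such that this limit is approached as follows. Classes with $\beta\nu_k<e-1$ use coded polling, classes with $\beta\nu_k>e-1$ use hashed reservation, and any class with equality is split between the two.
\end{corollary}
\begin{proof}
See Appendix~\ref{ap:asym}.
\end{proof}

\section{The Feedback Threshold at a Fixed Load}
Now let $N\to\infty$ with $N\rho\to\lambda\in(0,\infty)$. Put
\[
u^*=\min\{1,\lambda\},\qquad A(u)=\frac1{2u}+\frac u{2\lambda^2}\quad(0<u\le u^*).
\]
Every protocol, whatever its rate, satisfies
\begin{equation}\label{eq:central}
\bar\Delta/N\ge A(u^*)-o(1).
\end{equation}
To see this, apply Lemma~\ref{le:age} with $\tau=N(1-1/\lambda)^+$. There is at most one delivery per slot, so $\langle\psi(S)\rangle\le\psi(0)$, which gives \eqref{eq:central}. The next two lemmas show how this bound can be met, and what meeting it requires.

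\begin{lemma}\label{le:thin}
For $0<u\le u^*$, $\limsup\Delta_\res(\Phi(u))/N\le A(u)$. Any larger value is achieved at rate at most $\Phi(u)$ by deterministic reservation protocols with fixed-length messages and a number of mini-slots that does not depend on $N$.
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:thin}.
\end{proof}

\begin{lemma}\label{le:prompt}
If $\bar\Delta/N\to A(u^*)$ along a sequence of protocols, then $\liminf\langle\mathbf 1\{S\le\varepsilon N\}\rangle\ge u^*$ for every $\varepsilon>0$.
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:prompt}.
\end{proof}

\begin{theorem}\label{th:fixed}
Let $N\to\infty$ with $N\rho\to\lambda\in(0,\infty)$, and fix $R\in[0,\infty)$.
\begin{enumerate}
\item[(a)] If $R\ge\Phi(u^*)$, then $\Delta_\res(R)/N$ and $\Delta_\all(R)/N$ tend to $A(u^*)$, which is the limit for centralized scheduling.
\item[(b)] If $R<\Phi(u^*)$, then $\liminf\Delta_\res(R)/N>A(u^*)$. If $\lambda\ge1$ and $R<1$, the same holds for $\Delta_\all(R)$.
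\item[(c)] For every $R$, $\liminf\Delta_\poll(R)/N>A(u^*)$.
\item[(d)] If $\lambda>1$, there is $u_0(\lambda)<1$ such that $\Delta_\res(\Phi(u))/N\to A(u)$ for all $u\in[u_0(\lambda),1]$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) follows from \eqref{eq:central} and Lemma~\ref{le:thin}.

For (b) and (c), suppose that protocols in class $\mathcal C$ with rate at most $R$ have $\bar\Delta/N\to A(u^*)$ along a subsequence. Take $\ell(s)=L(1-bs)^+$ with $L,b>0$. Since $N\eta\to\lambda$, Lemma~\ref{le:prompt} gives $\liminf\langle\ell(\eta S)\rangle\ge L(1-b\lambda\varepsilon)u^*$ for every $\varepsilon>0$. By Lemma~\ref{le:info},
\[
R\ge Lu^*-\Lambda_{\mathcal C}(\ell).
\]
Let $b\to\infty$, so that $I(\ell)\to0$. For polling we get $R\ge Lu^*$ for every $L$, which is impossible. For reservation protocols we get
\[
R\ge\sup_{L>0}\big(Lu^*-L+1-e^{-L}\big)=\Phi(u^*).
\]
For general protocols with $u^*=1$ we get $R\ge L-\ln(1+e^{L-1})$ for all $L\ge1$, and hence $R\ge1$.

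For (d), the case $u=1$ is part (a), so let $u<1$. Put $L=-\ln(1-u)$ and $\kappa=\lambda/u-1$. Apply Theorem~\ref{th:bound} with $\tau=N(1/u-1/\lambda)$ and $\theta=L/\psi(0)$, so that $\ell(0)=L$. By dominated convergence,
\[
e^{I(\ell)-L}\longrightarrow\int_0^\infty\exp\Big(-s-L\,\frac{\kappa^2-((\kappa-s)^+)^2}{\kappa^2+2\kappa}\Big)ds.
\]
As $u\uparrow1$, we have $L\to\infty$ and $\kappa\to\lambda-1>0$, so this integral tends to zero. Choose $u_0$ so that it is less than $1/e$ for $u\in[u_0,1)$. For such $u$ and large $N$, $\Lambda_\res(\ell)=L-u$. Since $\Phi(u)+L-u=uL$, the bound \eqref{eq:bound} becomes
\[
\frac{\Delta_\res(\Phi(u))}N\ge\frac{1/\rho+\tau}N-\frac{u\psi(0)}{N^2}\longrightarrow\frac1u-\frac u2\Big(\frac1{u^2}-\frac1{\lambda^2}\Big)=A(u).
\]
Lemma~\ref{le:thin} gives the matching upper bound.
\end{proof}

\begin{remark}
The lower bounds hold however the AP obtains its information. The upper bounds do not charge for mini-slots. If a mini-slot lasts $1/V$ of a data packet, as in \cite{wang}, then $K$ mini-slots lengthen each slot by the factor $1+K/V$. This is negligible in Theorem~\ref{th:fixed} when $V\to\infty$, and in Theorem~\ref{th:heavy} when $V/(N\rho)\to\infty$. The number $K$ grows as the allowed gap shrinks, and we claim no optimality for small $V$.
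\end{remark}

\section{Numerical Results}
The tables below evaluate the limiting formulas and are not simulations. Table~\ref{t1} concerns heavy load. Round robin has AAoI $(N-1)/2+1/\rho$, which corresponds to the coefficient $1$. A quarter of a bit per slot removes almost half of this coefficient, and polling suffices to do so. Polling stops being optimal at $0.531$ bit per slot.

\begin{table}[h]
\centering
\caption{Coefficient of $1/\rho$ in the minimum AAoI under heavy load}\label{t1}
\begin{tabular}{lcccccc}
\toprule
Feedback (bits per slot)&0&0.1&0.25&0.531&1&1.443\\
\midrule
Polling, $D_0$&1&0.672&0.521&0.368&0.232&0.159\\
All protocols, $D$&1&0.672&0.521&0.368&0.179&0\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{t2} concerns four of the loads used in \cite{wang}. At the two higher loads, $1.443$ bits per delivered update reduce the AAoI of round robin by more than a third. For comparison, FSA-RD broadcasts $V$ bits per frame, and at most $V(1-1/V)^{V-1}$ of its mini-slots succeed on average. Its uncompressed feedback therefore costs at least $2.37$ bits per delivered update for $V=4$, and this bound tends to $e$ bits as $V$ grows.

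\begin{table}[h]
\centering
\caption{Limiting AAoI and feedback threshold at a fixed load}\label{t2}
\begin{tabular}{lcccc}
\toprule
Load $\lambda$&0.3&0.6&1.2&2.4\\
\midrule
AAoI$/N$, round robin&3.833&2.167&1.333&0.917\\
AAoI$/N$, centralized optimum&3.333&1.667&0.847&0.587\\
Threshold for reservation (bits per slot)&0.073&0.337&1.443&1.443\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}
We bounded the AAoI of every protocol on a collision channel with Bernoulli arrivals in terms of its broadcast feedback rate, with uplink reservations not charged. Under heavy load with $\rho\to0$, the bound is tight to order $1/\rho$ at every rate, and it shows that reservation is needed exactly above $1/e$ nat per slot. At a fixed load, it gives the least rate at which collision-free access matches centralized scheduling. Three problems remain open: the whole curve at a fixed load, the threshold for $\lambda<1$ when collisions are allowed, and the joint tradeoff when mini-slots are charged as well.

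\appendices
\section{Proof of Lemma~\ref{le:age}}\label{ap:age}
Fix a user and drop its index. Let $d(t)=\delta(t+1)-g(t)-1\ge0$. This is the difference, after slot $t$, between the generation slots of the user's freshest update and of the one held by the AP. We have
\begin{equation}\label{eq:d}
d(t)\ge\tau-\int_0^\tau\mathbf 1\{d(t)<x\}\,dx.
\end{equation}
Charge each slot $t$ to the user's last delivery in a slot $s\le t$.

Consider a delivery in slot $s$ with service time $S$. Its update was generated in slot $s+1-S$. For $x>0$, let $t^*$ be the first generation slot at or after $s+1+(\lceil x\rceil-S)^+$. Every slot $t\ge t^*$ charged to this delivery has $d(t)\ge x$. So at most $t^*-s$ of the charged slots have $d(t)<x$. The arrivals after slot $s$ are independent of the history up to slot $s$. Given that history, the mean of $t^*-s$ is therefore
\[
(\lceil x\rceil-S)^+ +1/\rho\le(x+1-S)^+ +1/\rho.
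\]
Since $S\ge1$, the integral of the right side over $[0,\tau]$ is $\psi(S)$. The slots before the first delivery are charged to the update of slot $0$, and contribute at most $\psi(1)$. Summing \eqref{eq:d} gives
\[
\sum_{t\le T}\E[d(t)]\ge\tau T-\psi(1)-\E\Big[\sum_{\text{deliveries up to }T}\psi(S)\Big].
\]
Finally, $\E[g(t)+1]\to1/\rho$. Sum over the users, divide by $NT$, and take the upper limit.

\section{Proof of Lemma~\ref{le:moment}}\label{ap:moment}
Put $w_n(a)=\exp\ell_n(\eta_n(a+1))$ for $a=0,1,\dots$. Then $w_n$ is nonincreasing. By the convexity of $\ell_n$, the ratio $w_n(a+1)/w_n(a)$ is nondecreasing.

\emph{Step 1: a larger set of rules.} A collision makes the product zero, so only collision-free histories matter. Write such a history as $h=(h_1,h_2,\dots)$, where $h_t$ is the transmitter in slot $t$, and $h_t=0$ for an idle slot. We allow each decision in slot $t$ to depend also on $h_1,\dots,h_{t-1}$. This only enlarges the set of rules.

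For a history $h$ of length at most $T$, let $\mathcal E_n(h)$ be the following event: for every $t\le|h|$, user $n$, when shown $h_1,\dots,h_{t-1}$, transmits if and only if $h_t=n$. This event depends only on the arrivals of user $n$. Define
\[
\varphi_n(h)=\E\Big[\mathbf 1_{\mathcal E_n(h)}\prod_{t:h_t=n}w_n(g_n(t))\Big],\qquad
\omega(h)=\prod_{t:h_t=0}c_t\cdot\prod_{n=1}^N\varphi_n(h).
\]
The users are independent, so $\E\prod_tW_t=\sum_{|h|=T}\omega(h)$.

\emph{Step 2: threshold rules suffice.} Fix the rules of all users except $n$. The objective is then $\sum_{|h|=T}y(h)\varphi_n(h)$ with fixed coefficients $y(h)\ge0$. We maximize it by backward induction, dropping the index from $w_n$ and $\rho_n$.

The state $a$ of the user is its local age if it has generated an update after its last transmission. Otherwise $a=\bot$, and we set $\bot+1=\bot$. Write $ho$ for the history $h$ followed by $o$. Let $\tilde G(h,a)=y(h)$ for $|h|=T$. For $|h|=t-1<T$, the optimal values before and after the arrival of slot $t$ are
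\begin{align}
\tilde G(h,a)&=\rho\,G(h,0)+(1-\rho)\,G(h,a+1),\notag\\
G(h,a)&=\max\Big\{w(a)\,\tilde G(hn,\bot),\ \sum_{o\ne n}\tilde G(ho,a)\Big\}.\label{eq:dp}
\end{align}
The first entry of the maximum is the value of transmitting. It is omitted if $a=\bot$ or $n\notin P_t$.

We claim that $\tilde G(h,a)/w(a)$ is nondecreasing in $a\in\{0,1,\dots\}$. This holds for $|h|=T$, because $w$ is nonincreasing. Suppose it holds for the extensions of $h$. Then \eqref{eq:dp} shows that $G(h,a)/w(a)$ is nondecreasing. Hence so is
\[
\frac{\tilde G(h,a)}{w(a)}=\rho\,\frac{G(h,0)}{w(a)}+(1-\rho)\,\frac{G(h,a+1)}{w(a+1)}\cdot\frac{w(a+1)}{w(a)},
\]
since every factor is nonnegative and nondecreasing. This proves the claim.

After division by $w(a)$, the first entry in \eqref{eq:dp} is constant in $a$ and the second is nondecreasing. So some optimal rule transmits exactly when $a\ne\bot$ and $a<k_n(h)$, for thresholds $k_n(h)\in\{0,1,\dots,\infty\}$. Here $k_n(h)=0$ if $n\notin P_t$. Replace the rules of users $1,\dots,N$ by such rules, one user at a time. The objective never decreases, so we may assume that all users have threshold rules.

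\emph{Step 3: one slot.} Fix $h$ of length $t-1$ and a user $n$. Let $t_n$ be the last slot with $h_{t_n}=n$, or $0$ if there is none. For $t_n<r\le t$, the user transmits in slot $r$ exactly when it has an arrival in
\[
\mathcal I_r=\big\{j:\ \max\{t_n,\ r-k_n(h_1,\dots,h_{r-1})\}<j\le r\big\}.
\]
So the integrand of $\varphi_n(h)$ is a product of two factors. One is a function of the arrivals up to slot $t_n$. The other is the indicator that there is no arrival in the deterministic set $\mathcal I=\bigcup_{t_n<r<t}\mathcal I_r$. The arrivals in $\mathcal I_t\setminus\mathcal I$ are independent of both factors.

List the slots of $\mathcal I_t\setminus\mathcal I$ as $t-a_0>t-a_1>\dots>t-a_{q-1}$, so that $a_j\ge j$. Put $x_n=q\eta_n$. Then $\varphi_n(ho)=e^{-x_n}\varphi_n(h)$ for $o\ne n$, and
\[
\varphi_n(hn)=\varphi_n(h)\sum_{j<q}\rho_n(1-\rho_n)^jw_n(a_j)\le\varphi_n(h)\int_0^{x_n}e^{\ell_n(s)-s}\,ds.
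\]
For the inequality, note that $e^{-s}$ integrates to $\rho_n(1-\rho_n)^j$ over $[j\eta_n,(j+1)\eta_n]$, and that $w_n(a_j)\le w_n(j)\le e^{\ell_n(s)}$ on this interval.

Let $X=\sum_nx_n$ and $f_n(x)=\int_0^xe^{\ell_n(s)+x-s}\,ds$. We have shown that
\begin{equation}\label{eq:slot}
\sum_{o=0}^N\omega(ho)\le\omega(h)\,e^{-X}\Big(c_t+\sum_nf_n(x_n)\Big).
\end{equation}

\emph{Step 4: one user or many.} It remains to show that the factor multiplying $\omega(h)$ in \eqref{eq:slot} is at most $Z_t$. The lemma then follows by induction on $t$. If $X=0$, which includes the case $P_t=\emptyset$, the factor is $c_t\le1\le Z_t$. So let $X>0$. Since $e^{\ell_n}\ge1\ge c_t$,
\begin{equation}\label{eq:one}
e^{-X}\big(c_t+f_n(X)\big)=c_te^{-X}+\int_0^Xe^{\ell_n(s)-s}\,ds\le e^{I(\ell_n)}.
\end{equation}
This settles the case $|P_t|=1$, in which only one $x_n$ is nonzero.

In general, the function
\[
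\frac{f_n(x)}x=\int_0^1\exp\big(\ell_n(xz)+x(1-z)\big)\,dz
\]
is convex in $x$, because each integrand is the exponential of a convex function. On $[0,X]$ it is therefore at most the larger of its endpoint values, $e^{\ell_n(0)}$ and $f_n(X)/X$. Multiplying by $x_n$ and summing gives
\[
\sum_nf_n(x_n)\le\max_n\max\big\{e^{\ell_n(0)}X,\ f_n(X)\big\}.
\]
The second alternative is covered by \eqref{eq:one}. For the first, put $v=e^{\ell_n(0)}$. Maximizing over $X$ gives $e^{-X}(c_t+vX)\le v\,e^{c_t/v-1}$, which is the remaining term in $Z_t$.

\section{Proof of Lemma~\ref{le:info}}\label{ap:info}
Fix $T$ and condition on $U$. Let $\xi$ denote all arrivals up to slot $T$, and let $F=(F_1,\dots,F_T)$. Let $\Sigma$ be the sum of $\ell_n(\eta_nS)$ over the deliveries up to slot $T$. Put $\Lambda=\max_n\Lambda_{\mathcal C}(\ell_n)$. For each value $f$ of $F$ we construct a function $\Psi_f(\xi)\ge0$ such that
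\begin{equation}\label{eq:Psi}
\E[\Psi_f(\xi)]\le e^{T\Lambda}\quad\text{for each fixed }f,\qquad\Psi_F(\xi)\ge e^{\Sigma}\quad\text{almost surely}.
\end{equation}
Give the users the fixed sequence $f$, whatever the arrivals are. Each user's decisions then depend only on its own arrivals. We call these the \emph{frozen rules}.

For a reservation protocol, modify the frozen rules so that a user stays silent unless it has generated an update after its last transmission. Let $\Psi_f=\prod_tW_t$ as in Lemma~\ref{le:moment}, with $c_t=1$ and with $P_t$ the set of all users. That lemma gives the first part of \eqref{eq:Psi}. When $f=F(\xi)$ there are no collisions, and the modified transmissions are exactly the deliveries. So $\Psi_F=e^\Sigma$. For a polling protocol, do the same with $P_t$ containing only the user named by $f$.

For a general protocol, fix also a set $\mathcal T\subseteq\{1,\dots,T\}$. Let a user transmit in slot $t$ when three conditions hold: $t\in\mathcal T$, its frozen rule says to transmit, and it has generated an update after its last modified transmission. For $t\in\mathcal T$, take $c_t=0$ and let $P_t$ contain all users. For $t\notin\mathcal T$, take $c_t=1$ and $P_t=\emptyset$. Let $\Psi_{f,\mathcal T}=\prod_tW_t$ and $\Psi_f=\sum_{\mathcal T}\Psi_{f,\mathcal T}$. Lemma~\ref{le:moment} gives
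\[
\E[\Psi_f]\le\sum_{\mathcal T}(e^\Lambda-1)^{|\mathcal T|}=e^{T\Lambda}.
\]
Now let $f=F(\xi)$, and let $\mathcal T$ be the true set of delivery slots. By induction on $t$, the modified transmissions are exactly the deliveries. This term of the sum equals $e^\Sigma$, which proves \eqref{eq:Psi}.

We finish with an entropy argument of the kind used in \cite{pippenger}. Let $\pi(f)=\Pr(F=f)$. By \eqref{eq:Psi} and Jensen's inequality,
\[
\E[\Sigma]-H(F)\le\E\big[\ln(\pi(F)\Psi_F(\xi))\big]\le\ln\sum_f\pi(f)\,\E[\Psi_f(\xi)]\le T\Lambda.
\]
Average over $U$, divide by $T$, and let $T\to\infty$.

\section{Proof of Corollary~\ref{co:asym}}\label{ap:asym}
For the upper bound, form the cohorts of Section~\ref{sec:ach} within each class, and give class $k$ the rate $(1-\varepsilon)R_k$ in its own slots. The total rate is eventually at most $R$, and $D$ is continuous. This gives the stated minimum as an upper bound.

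For the lower bound, fix $\beta>0$ and let $\theta=\beta\rho/N$. For a user $n$ in class $k$, choose
\[
\tau_n=N-1+y_k/\rho,\qquad y_k=m(\beta\nu_k)/\beta-\nu_k.
\]
Then $\tau_n\ge0$ eventually. Direct expansion gives $\ell_n(0)=\beta N\rho/2+m(\beta\nu_k)+o(1)$ and $\ell_n(s)-\ell_n(0)\to-\beta\nu_ks$. As in the symmetric case, it follows that $\Lambda_\all(\ell_n)=\beta N\rho/2+o(1)$ for every class. Theorem~\ref{th:bound} now gives
\begin{equation}\label{eq:asym}
\liminf\rho\big(\Delta_\all(R)-N/2\big)\ge\frac1\beta\Big(\sum_kp_k\,m(\beta\nu_k)-R\Big).
\end{equation}

By \eqref{eq:D}, the identity $r+bD(r)=m(b)$ holds in each of these cases:
\begin{itemize}
\item $0<b<e-1$ and $r=\ln(1+b)-b/(1+b)$, which lies in $(0,1/e)$;
\item $b=e-1$ and $r\in[1/e,1]$;
\item $b>e-1$ and $r=1$.
\end{itemize}
Choose $R_k$ in this way with $b=\beta\nu_k$. As $\beta$ runs over $(0,\infty)$, the sum $\sum_kp_kR_k$ can take every value in $(0,1]$. When it equals $R$, the right side of \eqref{eq:asym} equals $\sum_kp_k\nu_kD(R_k)$. This proves the limit for $0<R\le1$, together with the description of the optimal protocol. For $R=0$ let $\beta\to0$ in \eqref{eq:asym}, and for $R>1$ let $\beta\to\infty$.

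\section{Proof of Lemma~\ref{le:thin}}\label{ap:thin}
The function $A$ is continuous and $\Phi$ is continuous and strictly increasing. So it suffices to treat $u<u'<u^*$ and $0<\varepsilon<1$, and to construct protocols with rate at most $\Phi(u')+o(1)$ and $\bar\Delta/N\le A(u)+3\varepsilon+o(1)$.

\emph{Thinning.} We thin the arrivals by a threshold, in the spirit of \cite{chen}. Let $\tau=\lceil N(1/u-1/\lambda)\rceil$. A user \emph{admits} an update if it is generated more than $\tau$ slots after the previously admitted one, starting from slot $0$. The admissions of different users form independent aperiodic renewal processes. Their gaps $X$ equal $\tau$ plus a geometric variable of mean $1/\rho$, so $\E[X]/N\to1/u$ and $\mathrm{Var}(X)/N^2\to1/\lambda^2$. Let $y(t)$ be the time since a given user's last admission. Its long-run mean is
\[
\frac{\E[X(X-1)]}{2\E[X]}=N\big(A(u)+o(1)\big).
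\]

\emph{Protocol.} Use frames of $M=\lfloor\varepsilon N\rfloor$ slots. The last slot of each frame goes to the users in round robin. A user that admits an update in frame $j$ reports this in frame $j+1$ and is a candidate in frame $j+2$. This uses $\lceil N/M\rceil$ mini-slots, a number bounded in terms of $\varepsilon$.

Let $k=\lfloor u'(M-1)\rfloor$. If there are at most $k$ candidates, the AP names a map from Lemma~\ref{le:hash}, with $P=N$ and $b=M-1$, that sends them to distinct slots. Otherwise it announces an overflow, and those $M-1$ slots stay idle. There are no collisions, and the rate is at most $\Phi(u')+O(\ln N/N)$.

\emph{Age.} Fix a user and a late slot $t$. Consider the user's last admission up to slot $t-3M$. The frame in which this admission makes it a candidate ends before slot $t$. If that frame does not overflow, then
\[
\delta(t+1)\le y(t-3M)+3M+1.
\]

The index of that frame depends only on this user's arrivals, and it tends to infinity with $t$. An overflow requires at least $k$ candidates among the other users. Their number is a sum of independent indicators. By the renewal theorem, its mean in late frames is at most $(u+o(1))M$. Hoeffding's inequality therefore bounds the overflow probability, in the limit $t\to\infty$, by $e^{-cN}$ for some $c>0$ and all large $N$.

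In every case $\delta(t+1)\le NM+g(s)+1$, where $s$ is the user's last round-robin slot. This bound has second moment $O(N^4)$. By the Cauchy--Schwarz inequality, overflows add $O(N^2e^{-cN/2})=o(1)$ to the AAoI. Hence $\bar\Delta/N\le A(u)+3\varepsilon+o(1)$.

\section{Proof of Lemma~\ref{le:prompt}}\label{ap:prompt}
First let $\lambda>1$, and take $\tau=N(1-1/\lambda)$. Then $\psi(0)/N^2\to(1-\lambda^{-2})/2=1-A(1)$. So Lemma~\ref{le:age} gives $\langle\psi(S)\rangle\ge\psi(0)-o(N^2)$. There is at most one delivery per slot, and $\psi$ is nonincreasing. Hence
\[
\langle\psi(S)\rangle\le\psi(\varepsilon N)+\big(\psi(0)-\psi(\varepsilon N)\big)\langle\mathbf 1\{S\le\varepsilon N\}\rangle.
\]
The ratio $(\psi(0)-\psi(\varepsilon N))/N^2$ has a positive limit. It follows that $\langle\mathbf 1\{S\le\varepsilon N\}\rangle\to1$.

Now let $\lambda\le1$, so that $\bar\Delta-1/\rho=o(N)$. With $d_n(t)$ as in Appendix~\ref{ap:age}, the upper long-run mean of $\sum_nd_n(t)$ is $o(N^2)$. Fix $0<\varepsilon'\le\varepsilon$, and let $k=\lfloor\varepsilon'N\rfloor$. Call an update generated in slot $s$ \emph{isolated} if its user generates no other update in slots $s-k,\dots,s+k$. Isolated updates occur in the network at rate $N\rho(1-\rho)^{2k}\to\lambda e^{-2\lambda\varepsilon'}$ per slot.

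If an isolated update is not delivered in slots $s,\dots,s+k-1$, then $d_n(t)\ge k$ in each of these $k$ slots. These intervals are disjoint for different isolated updates of one user. So such updates occur at rate $o(N^2)/k^2=o(1)$. Every other isolated update is delivered with $S\le k\le\varepsilon N$. Thus $\liminf\langle\mathbf 1\{S\le\varepsilon N\}\rangle\ge\lambda e^{-2\lambda\varepsilon'}$, and we let $\varepsilon'\to0$.

\end{document}
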